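# Counting ParFam Expressions – An Elementary Proof via an Explicit Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The symbolic regression method ParFam searches only among formulas without nested unary functions. Scholl, Bieker, Hauger, and Kutyniok measured the cost of this restriction through a two-term asymptotic expansion for the number of such formulas, using Cardano's formula, a comparison of singularities, and Darboux's theorem. We give a short proof of the same expansion, for all parameters and with the same remainder, that needs no complex analysis. After rescaling, the nested radical in the generating function factors as $\sqrt{1-u}\,\sqrt{1+E(u)}$, where $E$ is explicit, has nonnegative coefficients, and satisfies $E(1)<1$. The binomial series and Stirling's formula then complete the proof and give short formulas for all constants.

## 1 Introduction

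Symbolic regression looks for a formula that explains given data. Since the number of candidates grows exponentially with their size, practical methods restrict the search. ParFam, due to Scholl et al. [8], allows arbitrary rational operations but never places a unary function such as $\sin$ or $\exp$ inside another. The main theorem of [8] counts the expression trees that respect this rule.

In this paper, we reprove that theorem from the definition of the trees. The only outside results used are the binomial series and Stirling's formula. Section 2 contains the statements, Section 3 gives a numerical example, and Appendix A contains the complete proofs.

**Our Contributions**

1. An explicit factorization of the generating function, which reduces the study of its singularities to the inequality $s(1+s)/2<1$ for $0<s<1$.
2. A self-contained real-variable proof of [8, Theorem 1], with all three constants expressed through one number $s\in(0,1)$.
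3. A derivation, from the same coefficient estimate, of the count of unrestricted trees [8, Theorem 2], correcting a misprint in its remainder.

**Related work** Lample and Charton [7] count unrestricted **expression trees** with generating functions. Scholl et al. [8] adapt this model to ParFam, and we take the model and equation (1) below from them. Their proof solves a cubic by radicals, discards an extraneous root, and compares the moduli of the other two. It then applies Darboux's theorem in the form given by Wilf [9].

The closest earlier result comes from **singularity analysis** [3]. Bodini et al. [1, Proposition 3] obtain the leading asymptotics for trees with a bounded number of unary nodes on each root-to-leaf path, counted by their total number of nodes.

The shortest existing route to the full expansion that we know of treats the radical as a **supercritical composition** $\sqrt{1-F}$, where $F$ has nonnegative coefficients [4, Section VI.9]; see also [5]. This avoids Cardano's formula. One must still exclude other complex zeros of $1-F$ on the critical circle, continue the square root analytically beyond that circle, and invoke a transfer theorem based on Cauchy's integral formula. We replace these steps with one absolutely convergent binomial series and one convolution.

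Two of our **elementary tools** are classical. Dividing $1-F(u)$ by $1-u$ when $F(1)=1$ is standard in renewal theory [2]. Lemma 2 is a real-variable case of Darboux's lemma, and the idea of proving it by splitting a convolution appears in Knuth and Wilf [6]. What we add is Lemma 1: the explicit quotient, and the observation that the binomial series for its square root converges for every choice of parameters.

## 2 Methods

We first fix the counting model, then state the theorems, and finally give the two lemmas behind them.

### 2.1 Expression Trees

Fix positive integers $n$, $k$, and $b$. An *expression tree* is a finite rooted ordered tree in which every node has at most two children. Leaves carry one of $n$ variables, unary nodes one of $k$ functions, and binary nodes one of $b$ operations. The *complexity* of a tree is its number of non-leaf nodes.

Among the trees of complexity $l$, let

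- $b_l$ count those without unary nodes,
- $c_l$ count those with at most one unary node on each root-to-leaf path, which are the trees *expressible by ParFam* in the sense of [8],
- $d_l$ count all of them.

Let $B$, $C$, and $D$ be the corresponding formal generating functions in $z$. In a ParFam tree, the subtree below a unary node has no unary nodes. Splitting by the type of the root therefore gives

$$
B=n+bzB^2,\qquad C=n+kzB+bzC^2,\qquad D=n+kzD+bzD^2. \tag{1}
$$

### 2.2 Expressivity of ParFam

Let $s\in(0,1)$ be the solution of

$$
k(1-s)(1-s^2)=2bn\,s^2. \tag{2}
$$

It exists and is unique because, on $[0,1]$, the left side decreases from $k$ to $0$ and the right side increases from $0$ to $2bn$. Set

$$
x_1=\frac{1-s^2}{4bn},\qquad v_0=\sqrt{1+\frac{s(1+s)}2},\qquad v_1=-\frac{(1+s)(1+3s^2)}{16\,s\,v_0}. \tag{3}
$$

**Theorem 1.** *For all positive integers $b,k,n$, as $l\to\infty$,*

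$$
c_l=\frac{1}{2bx_1^{l+1}}\left(v_0\Big(\frac1{\sqrt{4\pi(l+1)^3}}+\frac3{8\sqrt{4\pi(l+1)^5}}\Big)-v_1\frac{3}{4\sqrt{\pi(l+1)^5}}\right)+O\big(x_1^{-l}l^{-7/2}\big).
$$

The proof is in Appendix A.3. An expansion of this form with $v_0\neq0$ determines $x_1=\lim c_l/c_{l+1}$, then $v_0$, and then $v_1$. Hence (3) describes the same constants as [8].

For comparison, we also count all trees. Let

$$
r_{1,2}=\frac{k+2bn\pm2\sqrt{bnk+b^2n^2}}{k^2}
$$

be the roots of $(1-kz)^2-4bnz$, so that $0<r_2<r_1$, and put $\theta=r_2/r_1$.

**Theorem 2.** *For all positive integers $b,k,n$, as $l\to\infty$,*

$$
d_l=\frac{1}{2br_2^{l+1}}\left(\sqrt{1-\theta}\Big(\frac1{\sqrt{4\pi(l+1)^3}}+\frac3{8\sqrt{4\pi(l+1)^5}}\Big)-\frac{3\theta}{8\sqrt{1-\theta}\sqrt{\pi(l+1)^5}}\right)+O\big(r_2^{-l}l^{-7/2}\big).
$$

The proof is in Appendix A.4. The statement in [8] has an additional factor $\lambda=k\sqrt{r_1r_2}$, which equals $1$. It also prints $x_1$ in the remainder, although its proof gives $r_2$. Appendix B shows that this correction is necessary.

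Dividing the two expansions yields

$$
\frac{c_l}{d_l}=\frac{v_0}{\sqrt{1-\theta}}\Big(\frac{r_2}{x_1}\Big)^{l+1}\big(1+O(l^{-1})\big). \tag{4}
$$

Since $c_l\le d_l$ and $v_0/\sqrt{1-\theta}>1$, it follows that $r_2<x_1$.

### 2.3 The Factorization

The square root of a formal power series with constant term $1$ always means the unique root with constant term $1$. We write $[u^m]$ for the coefficient of $u^m$.

**Lemma 1.** *Let $q=1-s^2$ and*

$$
E(u)=\frac{s^2(1+s)\,u}{s+\sqrt{1-qu}}.
$$

*Then*

$$
1-2bx_1u\,C(x_1u)=\sqrt{1-u}\,\sqrt{1+E(u)}, \tag{5}
$$

*and the coefficients of $\sqrt{1+E(u)}$ decay exponentially.*

The second lemma gives the coefficients of any such product.

**Lemma 2.** *Let $V(u)=\sum_{j\ge0}w_ju^j$ have exponentially decaying real coefficients. Then, as $m\to\infty$,*

$$
-[u^m]\sqrt{1-u}\,V(u)=V(1)\Big(\frac1{\sqrt{4\pi m^3}}+\frac3{8\sqrt{4\pi m^5}}\Big)+V'(1)\frac{3}{4\sqrt{\pi m^5}}+O(m^{-7/2}).
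$$

The lemmas are proved in Appendices A.1 and A.2.

## 3 Benchmark

The following example illustrates the formulas and is not used in the proofs. For $b=4$, $k=3$, and $n=2$, equation (2) has the solution $s=1/3$. Thus $x_1=1/36$, $v_0=\sqrt{11}/3$, and $v_1=-1/\sqrt{11}$, and Theorem 1 becomes

$$
c_l=\frac{\sqrt{11}\cdot36^{l+1}}{48\sqrt{\pi(l+1)^3}}\Big(1+\frac{69}{88(l+1)}+O(l^{-2})\Big).
$$

*Table 1: Exact counts from (1) and the two-term approximation for $b=4$, $k=3$, $n=2$.*

| $l$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $c_l$ | 22 | 400 | 9,104 | 231,424 | 6,289,152 |
| approximation divided by $c_l$ | 1.13 | 1.10 | 1.08 | 1.05 | 1.04 |

The rate in (4) is $r_2/x_1=76-16\sqrt{22}\approx0.9533$, in agreement with [8, Table 1].

## 4 Discussion and Conclusion

The expressivity theorem for ParFam follows from one algebraic identity and one convolution estimate. The cubic (2) never has to be solved, and its other roots play no role.

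**Limitations** The factorization uses the particular form of the radical for one layer of unary functions, so it is less general than singularity analysis. As in [8], we count trees rather than distinct functions, and the implied constants in the theorems depend on $b$, $k$, and $n$.

**Future Work** It would be interesting to know whether a similarly explicit factorization covers the deeper nestings studied in [1].

## References

[1] O. Bodini, D. Gardy, B. Gittenberger, and Z. Gołębiewski. On the number of unary-binary tree-like structures with restrictions on the unary height. *Annals of Combinatorics* 22, 2018. arXiv:1510.01167.

[2] P. Erdős, W. Feller, and H. Pollard. A property of power series with positive coefficients. *Bulletin of the American Mathematical Society* 55:201–204, 1949.

[3] P. Flajolet and A. Odlyzko. Singularity analysis of generating functions. *SIAM Journal on Discrete Mathematics* 3:216–240, 1990.

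[4] P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

[5] T. Hilberdink. On the Taylor coefficients of the composition of two analytic functions. *Annales Academiae Scientiarum Fennicae Mathematica* 21, 1996.

[6] D. E. Knuth and H. S. Wilf. A short proof of Darboux's lemma. *Applied Mathematics Letters* 2:139–140, 1989.

[7] G. Lample and F. Charton. Deep learning for symbolic mathematics. arXiv:1912.01412, 2019.

[8] P. Scholl, K. Bieker, H. Hauger, and G. Kutyniok. ParFam – (Neural Guided) Symbolic Regression via Continuous Global Optimization. arXiv:2310.05537.

[9] H. S. Wilf. *generatingfunctionology*. Third edition, A K Peters, 2005.

## A Proofs

The binomial series reads

$$
\sqrt{1-u}=1-A(u),\qquad A(u)=\sum_{m\ge1}a_mu^m,\qquad a_m=\frac{1}{2m-1}\binom{2m}{m}4^{-m}>0.
$$

Letting $u\uparrow1$ gives $\sum_{m\ge1}a_m=1$. Stirling's formula $m!=\sqrt{2\pi m}\,(m/e)^m\big(1+\frac1{12m}+O(m^{-2})\big)$ gives $\binom{2m}{m}4^{-m}=(\pi m)^{-1/2}\big(1-\frac1{8m}+O(m^{-2})\big)$, and hence

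$$
\sqrt{4\pi}\,a_m=m^{-3/2}+\tfrac38m^{-5/2}+O(m^{-7/2}). \tag{6}
$$

### A.1 Proof of Lemma 1

Put $S=1-2bzB$ and $R=1-2bzC$. Completing the squares in (1) gives

$$
S^2=1-4bnz,\qquad R^2=1-4bnz-2kz(1-S).
$$

Substitute $z=x_1u$. By (2) and (3), we have $4bnx_1=q$ and $2kx_1=s^2/(1-s)$. Thus $S=\sqrt{1-qu}$ and $(S-s)(S+s)=(1-s^2)(1-u)$, so

$$
\begin{aligned}
R^2&=1-u+s^2u-\frac{s^2u}{1-s}(1-S)\\
&=1-u+\frac{s^2u}{1-s}(S-s)\\
&=(1-u)\Big(1+\frac{s^2(1+s)u}{s+S}\Big).
\end{aligned}
$$

Since $R$ has constant term $1$, this proves (5).

For the decay, write $s+S=1+s-A(qu)$ to obtain

$$
E(u)=s^2u\sum_{i\ge0}\Big(\frac{A(qu)}{1+s}\Big)^i.
$$

Therefore $E$ has nonnegative coefficients, and it converges on $[0,1/q]$ because $A(qu)\le1$ there. As $\sqrt{1-q}=s$,

$$
E(1)=\frac{s(1+s)}2<1.
$$

By continuity, $E(\rho)\le1$ for some $\rho\in(1,1/q)$. The coefficients $w_j$ of $\sqrt{1+E}=1-\sum_{i\ge1}a_i(-E)^i$ consequently satisfy

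$$
\sum_{j\ge0}|w_j|\rho^j\le1+\sum_{i\ge1}a_iE(\rho)^i\le2. \qquad\square
$$

### A.2 Proof of Lemma 2

Set $a_0=-1$ and $a_i=0$ for $i<0$. The quantity to be estimated is then $\sum_{j\ge0}w_ja_{m-j}$. We claim that, for all $m\ge1$ and $j\ge0$,

$$
\sqrt{4\pi}\,a_{m-j}=m^{-3/2}+\big(\tfrac38+\tfrac32j\big)m^{-5/2}+O\big((1+j)^4m^{-7/2}\big), \tag{7}
$$

with an absolute implied constant.

If $j\le m/2$, apply (6) at $m-j\ge m/2$ and insert the Taylor expansions

$$
(m-j)^{-3/2}=m^{-3/2}+\tfrac32jm^{-5/2}+O(j^2m^{-7/2}),\qquad (m-j)^{-5/2}=m^{-5/2}+O(jm^{-7/2}).
$$

If $j>m/2$, multiply (7) by $m^{7/2}$. Since $|a_{m-j}|\le1$, the three explicit terms become $O(m^{7/2})$, $m^2$, and $O(jm)$. Each is $O(j^4)$ because $m<2j$. This proves (7).

Now multiply (7) by $w_j/\sqrt{4\pi}$ and sum over $j$. The lemma follows from $\sum w_j=V(1)$, $\sum jw_j=V'(1)$, and $\sum(1+j)^4|w_j|<\infty$. $\square$

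### A.3 Proof of Theorem 1

Let $V=\sqrt{1+E}$. By Lemma 1, its coefficients decay exponentially and

$$
2bx_1^{l+1}c_l=-[u^{l+1}]\sqrt{1-u}\,V(u).
$$

We have $V(1)=\sqrt{1+E(1)}=v_0$. Logarithmic differentiation of $E$ gives

$$
\frac{E'(1)}{E(1)}=1+\frac{q}{4s^2}=\frac{1+3s^2}{4s^2},
\qquad\text{so}\qquad
V'(1)=\frac{E'(1)}{2v_0}=\frac{(1+s)(1+3s^2)}{16\,s\,v_0}=-v_1.
$$

Lemma 2 with $m=l+1$ yields the theorem. $\square$

### A.4 Proof of Theorem 2

Put $T=1-kz-2bzD$. By (1),

$$
T^2=(1-kz)^2-4bnz=(1-z/r_1)(1-z/r_2).
$$

Substituting $z=r_2u$ gives $T=\sqrt{1-u}\,V(u)$ with $V(u)=\sqrt{1-\theta u}$. Here

$$
\big|[u^j]V\big|\le\theta^j,\qquad V(1)=\sqrt{1-\theta},\qquad V'(1)=-\frac{\theta}{2\sqrt{1-\theta}}.
$$

Since $2br_2^{l+1}d_l=-[u^{l+1}]T$ for $l\ge1$, Lemma 2 yields the theorem. $\square$

## B The Remainder in Theorem 2

This appendix is not needed for either theorem. It shows that the remainder in Theorem 2 cannot be replaced by $O(x_1^{-l}l^{-7/2})$.

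Let $t_m=-[u^m]T$ and $P=T^2=(1-u)(1-\theta u)$. Comparing coefficients in $2PT'=P'T$ gives

$$
2(m+1)t_{m+1}-(1+\theta)(2m-1)t_m+2\theta(m-2)t_{m-1}=0\qquad(m\ge1).
$$

Suppose the smaller remainder were valid. Since $r_2<x_1$, the difference $t_m-g(m)$ would be exponentially small for a function $g(x)=(\alpha x+\beta)x^{-5/2}$ with $\alpha>0$. Then

$$
\Phi(x)=2(x+1)g(x+1)-(1+\theta)(2x-1)g(x)+2\theta(x-2)g(x-1)
$$

would be exponentially small along the integers. By the binomial series, $\sqrt{x}\,\Phi(x)$ is a power series in $1/x$ that converges for $x>1$. All its coefficients would have to vanish, so $\Phi=0$ on $(1,\infty)$. This is impossible: as $x\downarrow1$, the last term of $\Phi$ is unbounded while the other two stay bounded. $\square$
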